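# What Aggregate Robust Wardrop Equilibria Reveal About Polytopic Uncertainty Under Quadratic Individual Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an inverse question for aggregative congestion games with an uncertain coupling constraint. The aggregate and the multiplier of the variational robust generalized Wardrop equilibrium (RGWE) are observed exactly, for all base prices and capacities. What do they disclose about the players' uncertainty polytopes? Each individual cost is a multiple of the squared distance to a target. Without local constraints, we prove that two populations give the same observations if and only if they differ by a linear combination of three moves: cutting a polytope, swapping orthogonal factors, and pooling players who face no uncertainty. We also obtain a unique normal form, and with it all linear relations among Euclidean projections onto polytopes. With polytopic local constraints, we consider populations in general position in which every player has at least two worst-case vertices. Within this class, the observations determine the number of players and the worst-case vertices of each one. Examples from electric vehicle charging illustrate the results.

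## I. Introduction

Aggregative games describe large populations whose members interact through an average, such as electric vehicles (EVs) responding to a common energy price [2], [3]. Peng, Chen, Belgioioso and Johansson [1] add a shared capacity constraint in which the coefficient vector of player $i$ is only known to lie in a polyhedron $P_i$. They propose a distributed algorithm for the resulting RGWE. The set $P_i$ enters only the update of its owner, while the aggregate $\sigma$ and the capacity multiplier $\mu$ are shared by all.

This raises a question that does not depend on the algorithm: *when do two populations with different uncertainty sets produce the same pair $(\sigma,\mu)$ under every base price and capacity?* An operator needs the answer to calibrate a model from aggregate data, and a player needs it to know whether averaging keeps $P_i$ private.

We study the question for the individual costs $\frac{a_i}{2}\|x_i-\tilde x_i\|^2$, $x_i\in\mathbb R^n$, used in the charging model of [1]. Without uncertainty or local constraints, only $2n+3$ moments of the population are observable. Robustness changes this substantially.

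Two lines of work are closest. The first is inverse optimization, which estimates costs from equilibria [4], aggregator weights from robust Nash equilibria [5], and the uncertainty parameters of a single robust linear program [6]. These methods observe individual decisions. Preferences can also be identified from market equilibria when individual endowments vary [7]. In our problem, both the inputs and the outputs are common to the whole population.

The second line concerns sums of projections, to which our problem reduces. Zarantonello [8] determined when a sum of projections onto cones is a projection. Bauschke, Bui and Wang [9] determined when a linear combination of projections onto closed convex sets is a single projection. Comparing two populations requires all linear relations among projections, and we know of no earlier description of these for polytopes. The Euler–Bessel transform [10] also superposes distance information about several sets, but it uses unsquared distances, so the Pythagorean relations that are central here do not apply to it.

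The contributions are the following.

1. To describe what aggregation hides, we show that three moves generate all ambiguity when there are no local constraints (Theorem 1).
2. To describe what it retains in that case, we give a complete set of invariants (Theorem 2). This yields an explicit basis for the span of all projections onto polytopes (Corollary 1).
3. To cover binding polytopic local constraints, we prove that a population in general position, with at least two worst-case vertices per player, is identified within that class, player by player (Theorem 3). There is no restriction on its size.

Several ingredients are classical. The invariance under cuts is the valuation property of the metric projection [11]. Signed decompositions into orthoschemes are standard in scissors congruence [12], [13], and so is computing modulo polyhedra that contain lines [14]. We use Radford's theorem on shuffles [15]. Our treatment of a dimension-weighted sum over faces imitates the Dynkin operator [16], in the spirit of Sah's Hopf algebra of spherical polytopes [17].

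Section II collects preliminaries and Section III states the problem. Section IV presents the results, Section V applies them to EV charging, and Section VI concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Polytopes are nonempty, convex and compact, and may have any dimension. For a polytope $P\subset\mathbb R^n$, let $h_P(x)=\max_{\rho\in P}\rho^\top x$, let $\Pi_P$ be the Euclidean projection onto $P$, and let $\operatorname{dir}P$ be the linear subspace parallel to its affine hull. The characteristic function of a set $Q$ is $1_Q$. Sums of sets are Minkowski sums, and "a.e." means almost everywhere.

### B. Convex Analysis

For a nonempty face $F$ of $P$, including $F=P$, let $\mathcal N_F$ be the normal cone of $P$ on the relative interior of $F$. The sets $F+\mathcal N_F$ are orthogonal sums, cover $\mathbb R^n$, and have disjoint interiors. On $F+\mathcal N_F$, the map $\Pi_P$ is the orthogonal projection onto the affine hull of $F$. Hence

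$$
\operatorname{div}\Pi_P=\kappa_P\ \text{ a.e.},\qquad \kappa_P:=\sum_F(\dim F)\,1_{F+\mathcal N_F}. \tag{1}
$$

The function $\kappa_P$ is invariant under translations in $(\operatorname{dir}P)^\perp$.

### C. Orthoschemes and Shuffles

Let $\mathbf u=(u_1,\dots,u_k)$, $k\ge1$, be a list of nonzero, pairwise orthogonal vectors. Its *orthoscheme* is

$$
O(\mathbf u)=\Big\{\sum_j t_ju_j \ \Big|\ 1\ge t_1\ge\dots\ge t_k\ge0\Big\}.
$$

This is the simplex with vertices $0,\ u_1,\ u_1+u_2,\ \dots,\ u_1+\dots+u_k$. We call $\mathbf u$ *reduced* if $u_1$ is its lexicographically smallest entry.

The shuffle product of two words is the formal sum of all their order-preserving interleavings. Radford's theorem states that, in characteristic zero, the shuffle algebra is the polynomial algebra on the Lyndon words [15], [16]. A word with distinct letters is Lyndon exactly when it starts with its smallest letter, which gives the following special case.

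**Proposition 1.** Take the real vector space with basis the $k!$ orderings of $k$ distinct letters. Its quotient by the shuffle products of two nonempty complementary words has as a basis the $(k-1)!$ orderings that start with the smallest letter.

## III. Problem Formulation

A *population* $\mathcal G$ consists of $N$ players. Player $i$ has a coefficient $a_i>0$, a target $\tilde x_i\in\mathbb R^n$, an uncertainty polytope $P_i\subset\mathbb R^n$, and a local set $\mathcal X_i$. Each local set is either $\mathbb R^n$ or a polytope with nonempty interior. The cost is

$$
J_i(x_i,\sigma)=\frac{a_i}{2}\|x_i-\tilde x_i\|^2+\big(q(\sigma)+c\big)^\top x_i,\qquad \sigma=\frac1N\sum_jx_j .
$$

The price map $q:\mathbb R^n\to\mathbb R^n$ is fixed and known, and $c\in\mathbb R^n$ is the base price.

Let $b$ be the capacity per player. The constraint $\sum_i\rho_i^\top x_i\le Nb$ must hold for all $\rho_i\in P_i$. Equivalently, $\frac1N\sum_ih_{P_i}(x_i)\le b$.

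**Definition 1 (Variational RGWE).** A profile $\boldsymbol x$ with aggregate $\sigma$ is a variational RGWE with multiplier $\mu$ if

$$
x_i=\arg\min_{x\in\mathcal X_i}\{J_i(x,\sigma)+\mu h_{P_i}(x)\}\ \ \forall i,
\qquad
0\le\mu\ \perp\ b-\frac1N\sum_ih_{P_i}(x_i)\ge0 .
$$

These are the Karush–Kuhn–Tucker conditions of [1], with the auxiliary variables of the robust reformulation eliminated.

**Definition 2 (Record).** The *record* of $\mathcal G$ is the set of all $(c,b,\sigma,\mu)$ that arise in Definition 1. Two populations $\mathcal G,\mathcal G'$, possibly of different sizes, are *indistinguishable* if their records coincide.

Primes will refer to $\mathcal G'$. Set

$$
w_i=\frac1{Na_i},\qquad v_i=a_i\tilde x_i,\qquad Y_i=a_i\mathcal X_i .
$$

For $z\in\mathbb R^n$ and $\mu\ge0$, define

$$
\psi_i(z,\mu)=\max_{y\in Y_i}\Big\{(z+v_i)^\top y-\tfrac12\|y\|^2-\mu h_{P_i}(y)\Big\}. \tag{2}
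$$

The maximizer $y_i(z,\mu)$ is unique and continuous. The first condition of Definition 1 reads $a_ix_i=y_i(-q(\sigma)-c,\mu)$. Define the aggregate response, the worst-case load, and the potential by

$$
S=\sum_iw_iy_i,\qquad L=\sum_iw_ih_{P_i}(y_i),\qquad \Psi=\sum_iw_i\psi_i .
$$

By Danskin's theorem, $\nabla\Psi=(S,-L)$ for $\mu>0$.

**Proposition 2.** Two populations are indistinguishable if and only if $(S,L)=(S',L')$ on $\mathbb R^n\times(0,\infty)$, that is, if and only if $\Psi-\Psi'$ is constant there.

*Proof.* A quadruple is in the record exactly when $\sigma=S(z,\mu)$ and $0\le\mu\perp b-L(z,\mu)\ge0$, where $z=-q(\sigma)-c$. Together with continuity at $\mu=0$, this proves sufficiency. Conversely, fix $(z,\mu)$ with $\mu>0$ and evaluate $S,L$ there. Then $(-z-q(S),L,S,\mu)$ is in the record of $\mathcal G$. Its membership in the record of $\mathcal G'$ gives $S'=S$ and $L'=L$ at $(z,\mu)$. ∎

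Local constraints can make part of $P_i$ irrelevant. Call $p$ a *worst-case vertex* of player $i$ if, for some $x\in\mathcal X_i$, it is the unique maximizer of $\rho^\top x$ over $P_i$. Let $V_i$ be the set of these vertices, and let $V=\bigcup_iV_i$. Points with a unique maximizer are dense in $\mathcal X_i$, so

$$
h_{P_i}(x)=\max_{p\in V_i}p^\top x\qquad\text{on }\mathcal X_i\text{ and on }Y_i. \tag{3}
$$

Thus the game depends on $P_i$ only through $V_i$. If $0\in\operatorname{int}\mathcal X_i$, then $P_i=\operatorname{conv}V_i$.

We work under one of two alternative assumptions.

**Assumption 1 (No local constraints).** $\mathcal X_i=\mathbb R^n$ for every $i$.

**Assumption 2 (General position).** We have $n\ge2$, every $\mathcal X_i$ is a polytope, and:

1. The sets $V_i$ are pairwise disjoint and have at least two points each. No three points of $V$ are collinear.
2. No two nonzero vectors of $V-V$ are orthogonal. None of them is orthogonal or parallel to a facet normal of any $\mathcal X_i$.

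Assumption 1 places no restriction on the polytopes $P_i$. Remark 1 below relates it to the compact local sets of [1]. In Assumption 2, the condition $|V_i|\ge2$ says that player $i$ cannot be replaced by a player with a known coefficient vector. For $n\ge2$ and fixed local polytopes, all its other conditions hold with probability one if the $P_i$ are convex hulls of finitely many points drawn independently from densities. Indeed, each failure forces a nonzero polynomial in these points to vanish.

## IV. Main Results

Subsection IV-A classifies indistinguishable populations without local constraints, and Subsection IV-B gives their invariants. Subsection IV-C treats identification under local constraints.

### A. Indistinguishable Populations

Under Assumption 1, player $i$ is described by the weight $w_i$ and the *type* $\langle v_i,P_i\rangle$. Exchanging the maximum and the minimum in (2) gives $\psi_i=\psi_{v_i,P_i}$, where

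$$
\psi_{v,P}(z,\mu)=\tfrac12\operatorname{dist}(z+v,\mu P)^2. \tag{4}
$$

Regard types as a basis of a real vector space, and set $[\mathcal G]=\sum_iw_i\langle v_i,P_i\rangle$. A type is *nominal* if its polytope is a point. We single out three kinds of elements of this space.

**Cut.** For a hyperplane $H$ that meets $P$, with closed sides $H^\pm$:

$$
\langle v,P\rangle+\langle v,P\cap H\rangle-\langle v,P\cap H^+\rangle-\langle v,P\cap H^-\rangle .
$$

**Swap.** For a subspace $U$, vectors $s,s'$ and polytopes $A,A'$ in $U$, and vectors $t,t'$ and polytopes $B,B'$ in $U^\perp$:

$$
\langle s+t,A+B\rangle+\langle s'+t',A'+B'\rangle-\langle s+t',A+B'\rangle-\langle s'+t,A'+B\rangle .
$$

**Pooling.** Any sum $\sum_j\theta_j\langle v_j,\{\rho_j\}\rangle$ of nominal types such that

$$
\sum_j\theta_j\big(1,\ v_j,\ \rho_j,\ v_j^\top\rho_j,\ \|\rho_j\|^2\big)=0 .
$$

It is easy to check that these moves leave the record unchanged. The next theorem, proved in Appendix B, shows that they generate every such change.

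**Theorem 1.** Let $\mathcal G$ and $\mathcal G'$ satisfy Assumption 1. Fix $\bar\mu>0$ and a number $R$ larger than all $\|v_i\|$ and $\|v'_j\|$. The following are equivalent:

1. $\mathcal G$ and $\mathcal G'$ are indistinguishable.
2. $(S,L)=(S',L')$ on the window $\mathcal W=\{(z,\mu)\mid\|z\|<R,\ 0<\mu<\bar\mu\}$.
3. $[\mathcal G]-[\mathcal G']$ is a finite real linear combination of cuts, swaps and poolings.

**Remark 1.** On $\mathcal W$, the unconstrained response satisfies $\|y_i\|\le2R+\bar\mu\max_{\rho\in P_i}\|\rho\|$. Statements 2 and 3 therefore remain equivalent for compact local sets, provided each $Y_i$ contains the ball of this radius about the origin, and likewise for $\mathcal G'$.

### B. Normal Form

Call $\langle v,O(\mathbf u)\rangle$ a *reduced type* if $\mathbf u$ is reduced and $v\in\operatorname{span}\mathbf u$. The following two results are also proved in Appendix B.

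**Theorem 2.** Under Assumption 1, the potential has a unique representation on $\mathbb R^n\times(0,\infty)$ of the form

$$
\Psi=\Psi_0+\sum\theta(v,\mathbf u)\,\psi_{v,O(\mathbf u)},
$$

where $\Psi_0$ is a polynomial of degree at most two in $(z,\mu)$, and the sum is a finite real combination over reduced types. Two populations satisfying Assumption 1 are indistinguishable if and only if they have the same coefficients $\theta$ and their polynomials $\Psi_0$ differ by a constant.

**Corollary 1.** Consider the real span of the maps $\Pi_P$, over all polytopes $P\subset\mathbb R^n$, modulo constant maps. The maps $\Pi_{O(\mathbf u)}$ with $\mathbf u$ reduced form a basis of this space.

The proof gives a finite procedure for expanding any $\Pi_P$ in this basis, so the corollary decides every linear identity among such projections. It also quantifies the information lost in aggregation. A $k$-dimensional box splits into $k!$ orthoschemes along a main diagonal, and their characteristic functions are linearly independent. Modulo projections onto lower-dimensional polytopes, their projections span a space of dimension exactly $(k-1)!$.

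### C. Identification Under Local Constraints

Cuts involve polytopes that fit together, and swaps involve right angles. The next theorem, proved in Appendix C, shows that general position removes the ambiguity, even when local constraints bind. The costs and local sets may differ between players and need not be known.

**Theorem 3.** Let $\mathcal G$ satisfy Assumption 2. Let $\mathcal G'$ be indistinguishable from $\mathcal G$ and have polytopic local sets.

1. Every worst-case vertex of $\mathcal G$ is a worst-case vertex of $\mathcal G'$, that is, $V\subseteq V'$.
2. If $\mathcal G'$ also satisfies Assumption 2, then $N=N'$ and, after relabeling,
$$
V_i=V'_i,\qquad a_i=a'_i\qquad\text{for all }i .
$$
Moreover, $\tilde x_i=\tilde x'_i$ whenever $\mathcal X_i=\mathcal X'_i$, and $P_i=P'_i$ whenever $0$ is interior to both $\mathcal X_i$ and $\mathcal X'_i$.

Part 1 requires no general position of $\mathcal G'$. It shows that an exact surrogate for $\mathcal G$ with polytopic local sets needs at least $\sum_i|V_i|$ worst-case vertices. Part 2 shows that a large population does not, by itself, keep the individual uncertainty sets private.

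**Remark 2 (Wardrop vs. Nash).** Let $q(\sigma)=\beta\sigma$ with $\beta\ge0$. The conditions for a variational robust generalized Nash equilibrium add $\beta x_i/N$ to the gradient of player $i$. They are therefore those of Definition 1 with coefficient $a_i+\beta/N$ and target $a_i\tilde x_i/(a_i+\beta/N)$. After this substitution, all three theorems apply to records of Nash equilibria.

## V. Application to Robust EV Charging

Here $x_i$ is a charging schedule over $n$ time slots, and $\rho_i$ lists the grid load per unit of charge in each slot.

### A. Two Fleets With the Same Record

Let $n=2$, with identical costs and no local constraints. Take $\bar\rho=(0.4,0.4)$, $u_1=(0.2,0)$ and $u_2=(0,0.2)$. Consider two fleets of three vehicles with the following uncertainty sets.

| | Vehicle 1 | Vehicle 2 | Vehicle 3 |
|---|---|---|---|
| $\mathcal G$ | $\bar\rho+O(u_1,u_2)$ | $\bar\rho+O(u_2,u_1)$ | $\{\bar\rho\}$ |
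| $\mathcal G'$ | $\bar\rho+O(u_1)$ | $\bar\rho+O(u_2)$ | $\bar\rho+O(u_1+u_2)$ |

A cut replaces the two triangles of $\mathcal G$ by a square and its diagonal. A swap then replaces the square and its corner $\bar\rho$ by two sides. The fleets are therefore indistinguishable. The record reveals neither the dimensions of the uncertainty sets nor whether some vehicle is free of uncertainty.

### B. Binding Charging Limits

The local set in [1] is $\{x\mid0\le x(t)\le\bar x(t),\ \sum_tx(t)\ge\underline u\}$. Since $x\ge0$, a box uncertainty set has one worst-case vertex, its upper corner, and nothing else about the box is observable. When loads in different slots trade off, there can be several worst-case vertices. Under Assumption 2, Theorem 3 identifies all of them and groups them by vehicle.

Condition 2 of that assumption cannot simply be omitted. Take two night slots and two day slots, identical costs, and $\mathcal X_i=[0,0.2]^4$. Let

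$$
A=\operatorname{conv}\{(0.4,0.6),(0.6,0.4)\},\qquad A'=A+(0.1,0.1).
$$

The fleets $\{A\times A,\ A'\times A'\}$ and $\{A\times A',\ A'\times A\}$ both satisfy condition 1. Problem (2) separates into a night part and a day part, so the fleets have the same potential. Yet they have no worst-case vertex in common.

## VI. Conclusion

For isotropic quadratic individual costs and no local constraints, we determined exactly what aggregate RGWE observations reveal about polytopic uncertainty. With polytopic local constraints, we showed that populations satisfying Assumption 2 are identified within that class. The results concern exact observations on a continuum of parameters, and the proof of Theorem 3 uses arbitrarily large multipliers. We have not obtained bounds for finitely many noisy observations, or a classification of degenerate populations with binding local constraints.

## Appendix

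### A. Auxiliary Lemmas

For an affine subspace $E$, let $o_E$ be its point nearest to the origin. Let $\mathcal F(E)$ be the span of the characteristic functions of polyhedra in $E$, with functions that agree a.e. in $E$ identified. Let $\mathcal F_c(E)$ be the subspace spanned by polytopes. If $E$ is a point, both spaces are $\mathbb R$.

For a hyperplane $H$ of $E$, the *jump* $\partial_Hf\in\mathcal F(H)$ is the limit of $f$ from the side containing $o_E$ minus its limit from the other side. If $o_E\in H$, fix either order of the sides. Only finitely many jumps of $f$ are nonzero.

Call $f$ *ruled* if it is invariant under all translations along some line. A jump of a ruled function is zero if $H$ is transversal to that line, and is ruled otherwise.

If $E=E_1+E_2$, where $E_1,E_2$ lie in mutually orthogonal linear subspaces, write $(f_1\otimes f_2)(y_1+y_2)=f_1(y_1)f_2(y_2)$.

**Lemma 1.** If $\dim E\ge1$, the map $f\mapsto(\partial_Hf)_{H\not\ni o_E}$ is a linear bijection from $\mathcal F_c(E)$ onto $\bigoplus_{H\not\ni o_E}\mathcal F_c(H)$. For a polytope $Q\subset H$, the preimage of $1_Q$ is the characteristic function of $\operatorname{conv}(\{o_E\}\cup Q)$.

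*Proof.* If all these jumps vanish, then $f$ is a.e. constant along almost every ray from $o_E$. Its support is bounded, so $f=0$. If $Q$ has full dimension in $H$, it is the only facet of the pyramid $\operatorname{conv}(\{o_E\}\cup Q)$ that does not contain $o_E$. This proves surjectivity and the formula. ∎

For a linear subspace $U\ne\{0\}$, let $\mathcal D(U)$ be the span of all $f_1\otimes f_2$, where $U=U_1\oplus U_2$ is an orthogonal splitting into nonzero subspaces and $f_l\in\mathcal F_c(U_l)$.

**Lemma 2.** The functions $1_{O(\mathbf u)}$, with $\mathbf u$ reduced and $\operatorname{span}\mathbf u=U$, form a basis of $\mathcal F_c(U)/\mathcal D(U)$.

*Proof.* Let $k=\dim U$. Applying Lemma 1 repeatedly gives a basis of $\mathcal F_c(U)$ indexed by the chains $U=E_0\supset\dots\supset E_k$ in which $E_j$ is a hyperplane of $E_{j-1}$ avoiding $o_{E_{j-1}}$. Setting $u_j=o_{E_j}-o_{E_{j-1}}$ puts these chains in bijection with the ordered orthogonal bases $\mathbf u$ of $U$. The corresponding basis element is $1_{O(\mathbf u)}$.

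The same holds in $U_1$ and $U_2$, so $\mathcal D(U)$ is spanned by the products $1_{O(\mathbf u')}\otimes1_{O(\mathbf u'')}$. Sorting the coordinates $t_j$ shows that such a product equals, a.e., the sum of $1_{O(\mathbf u)}$ over all shuffles $\mathbf u$ of $\mathbf u'$ and $\mathbf u''$. Now apply Proposition 1 to each unordered orthogonal basis of $U$. ∎

**Lemma 3.** There are linear maps $\tau_E:\mathcal F(E)\to\mathcal F_c(E)$ such that:

1. $\tau_Ef=f$ for $f\in\mathcal F_c(E)$;
2. $\tau_Ef=0$ for ruled $f$;
3. $\tau_{E_1+E_2}(f_1\otimes f_2)=\tau_{E_1}f_1\otimes\tau_{E_2}f_2$.

*Proof.* If $E$ is a point, let $\tau_E$ be the identity. Otherwise, use Lemma 1 to define $\tau_Ef$ recursively by

$$
\partial_H(\tau_Ef)=\tau_H(\partial_Hf)\qquad\text{for all }H\not\ni o_E .
$$

We prove each property by induction on $\dim E$, comparing these jumps. Property 1 holds because jumps preserve bounded support. Property 2 holds because the jumps of a ruled function are zero or ruled.

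For property 3, both sides have zero jump unless $H=H_1+E_2$ or $H=E_1+H_2$. Consider the first case, the second being symmetric. Since $o_E=o_{E_1}+o_{E_2}$, we have $o_{E_1}\notin H_1$. By induction,

$$
\tau_H\partial_H(f_1\otimes f_2)=\tau_{H_1}\partial_{H_1}f_1\otimes\tau_{E_2}f_2=\partial_H(\tau_{E_1}f_1\otimes\tau_{E_2}f_2).\qquad∎
$$

### B. Proof of Theorems 1 and 2 and of Corollary 1

Extend (4) linearly, so that every formal sum $\xi$ of types has a potential $\Psi_\xi$. Write $\equiv$ for equality modulo the span of cuts and swaps. The dimension of a type is that of its polytope. Step 1 checks the moves, Step 2 reduces every type, Step 3 proves that reduced types are independent, and Step 4 concludes.

**Step 1.** *Cuts and swaps have zero potential. A sum of nominal types has constant potential on a nonempty open set if and only if it is a pooling.*

For a cut, put $\zeta=(z+v)/\mu$ and assume, by symmetry, that $\Pi_P\zeta\in H^+$. Then $P$ and $P\cap H^+$ are equally far from $\zeta$. For $\rho\in P\cap H^-$, the segment from $\rho$ to $\Pi_P\zeta$ meets $H$. By convexity, the meeting point is no farther from $\zeta$ than $\rho$ is. Hence $P\cap H^-$ and $P\cap H$ are also equally far from $\zeta$, and the four terms cancel.

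For a swap, each squared distance is the sum of a $U$-part and a $U^\perp$-part, and these parts cancel in pairs.

For nominal types, compare coefficients in

$$
\psi_{v,\{\rho\}}=\tfrac12\|z\|^2+z^\top v-\mu z^\top\rho-\mu v^\top\rho+\tfrac12\mu^2\|\rho\|^2+\tfrac12\|v\|^2 .
$$

**Step 2.** *Every type $\langle v,P\rangle$ is congruent to a combination of reduced and nominal types whose first components have norm at most $\|v\|$.*

We use induction on $k=\dim P$, the case $k=0$ being trivial. The swap with $s'=t'=0$ and $A'=B'=\{0\}$ gives

$$
\langle s+t,A+B\rangle\equiv\langle s,A\rangle+\langle t,B\rangle-\langle0,\{0\}\rangle, \tag{5}
$$

where $\|s\|,\|t\|\le\|s+t\|$. Apply (5) with $U=\operatorname{dir}P$ and $B$ a point. This reduces the claim to the case $P\subset U$, $v\in U$.

Suppose that polytopes $Q_l\subset U$ satisfy $\sum_l\epsilon_l1_{Q_l}=0$ a.e. in $U$. We claim that $\sum_l\epsilon_l\langle v,Q_l\rangle$ is congruent to a sum of types $\langle v,Q\rangle$ with $\dim Q<k$. Cut every $k$-dimensional $Q_l$ along the facet hyperplanes of all the $k$-dimensional ones. Up to lower-dimensional terms, $\langle v,Q_l\rangle$ becomes the sum of $\langle v,C\rangle$ over the closed chambers $C\subset Q_l$ of this arrangement. Each chamber has total coefficient zero, which proves the claim.

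By Lemma 2, $1_P$ is a.e. a combination of reduced orthoschemes spanning $U$ and of orthogonal sums $A+B$ with $\dim A,\dim B<k$. By the claim, $\langle v,P\rangle$ is congruent to the corresponding combination of types, up to terms of dimension below $k$. By (5), each $\langle v,A+B\rangle$ is itself congruent to terms of dimension below $k$. The induction hypothesis completes the step.

**Step 3.** *Let $\langle v_j,O_j\rangle$ be finitely many distinct reduced types with $\|v_j\|<R$. Suppose there is a constant $C$ such that, for each $\mu\in(0,\bar\mu)$,*

$$
\sum_j\theta_j\,\kappa_{O_j}\big((z+v_j)/\mu\big)=C\quad\text{for a.e. }z\text{ with }\|z\|<R. \tag{6}
$$

*Then all $\theta_j$ vanish.*

Suppose not, and discard the terms with $\theta_j=0$. Choose a term of maximal dimension $k\ge1$, with direction space $U$ and first component $v$. Let

$$
J=\{j\mid\operatorname{dir}O_j=U,\ v_j=v\}.
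$$

We isolate these terms by taking limits.

For a finite combination $f$ of characteristic functions of polyhedra, put

$$
\Lambda_df(y)=\lim_{l\to\infty,\ l\in\mathbb N}f(y+ld).
$$

For $Q=\{y\mid\alpha_r^\top y\le\beta_r\ \forall r\}$, the function $\Lambda_d1_Q$ is zero if some $\alpha_r^\top d>0$. Otherwise it is the characteristic function of the polyhedron defined by the inequalities with $\alpha_r^\top d=0$. Thus $\Lambda_df$ exists and is invariant along $\mathbb Rd$. The operator $\Lambda_d$ preserves a.e. equality and every translation invariance of $f$. It fixes $f$ if $f$ is invariant along $\mathbb Rd$.

In (6), take $\mu=1/l$ and $z=y/l-v$. Since $\|v\|<R$, for a.e. $y$ the identity holds for all large $l$. Therefore

$$
\sum_j\theta_j\Lambda_{v_j-v}\kappa_{O_j}=C\quad\text{a.e. in }\mathbb R^n .
$$

Next apply $\Lambda_d$ successively for $d$ in a basis of $U^\perp$. The terms with $j\in J$ remain $\theta_j\kappa_{O_j}$. Every other term becomes invariant along

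$$
U^\perp+(\operatorname{dir}O_j)^\perp+\mathbb R(v_j-v).
$$

This subspace strictly contains $U^\perp$. If $\operatorname{dir}O_j\ne U$, this follows from $\dim O_j\le k$. If $\operatorname{dir}O_j=U$, it follows from $0\ne v_j-v\in U$. The subspace therefore contains a line of $U$.

All terms are now invariant along $U^\perp$, so the identity restricts to an a.e. identity on $U$. It expresses $\sum_{j\in J}\theta_j\kappa_{O_j}|_U$ as a sum of ruled functions, the constant $C$ being one of them. Apply $\tau_U$ and use (1) and Lemma 3:

$$
0=k\sum_{j\in J}\theta_j1_{O_j}+\sum_{j\in J}\theta_j\sum_{\substack{F\text{ face of }O_j\\0<\dim F<k}}(\dim F)\,\tau_U1_{F+(\mathcal N_F\cap U)} .
$$

Vertices do not appear, because their weight in (1) is zero. Each set $F+(\mathcal N_F\cap U)$ in the last sum is a product with respect to the splitting of $U$ into $\operatorname{dir}F$ and its orthogonal complement. Both factors are nonzero subspaces, so Lemma 3(3) places its image under $\tau_U$ in $\mathcal D(U)$.

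Hence $\sum_{j\in J}\theta_j1_{O_j}\in\mathcal D(U)$. Lemma 2 gives $\theta_j=0$ for $j\in J$, a contradiction.

**Step 4.** By (1) and (4), the Laplacian of $\psi_{v,P}$ in $z$ is $n-\kappa_P((z+v)/\mu)$ a.e. Step 3 therefore has the following consequence.

$(*)$ A combination of reduced types with $\|v_j\|<R$ is zero if its potential agrees on $\mathcal W$ with a polynomial of degree at most two.

*Theorem 1.* The implications $3\Rightarrow1\Rightarrow2$ follow from Step 1 and Proposition 2. Assume statement 2, and put $\xi=[\mathcal G]-[\mathcal G']$. Then $\Psi_\xi$ is constant on the connected set $\mathcal W$. By Step 2, $\xi\equiv\xi_1+\xi_0$, where $\xi_1$ involves only reduced types with $\|v\|<R$, and $\xi_0$ only nominal types. By Step 1, $\Psi_{\xi_1}=\Psi_\xi-\Psi_{\xi_0}$, so $(*)$ gives $\xi_1=0$. Then $\Psi_{\xi_0}$ is constant on $\mathcal W$, and $\xi_0$ is a pooling. This is statement 3.

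*Theorem 2.* Steps 1 and 2 give existence. Statement $(*)$, with $R$ large, gives uniqueness. The last assertion then follows from Proposition 2.

*Corollary 1.* Apply Step 2 to $\langle0,P\rangle$. All first components remain zero, and the coefficients sum to one because those of cuts and swaps sum to zero. Differentiating the potentials in $z$ at $\mu=1$ expresses $\Pi_P$ as a combination of the stated maps plus a constant. If $\sum_j\theta_j\Pi_{O_j}$ is constant, then $\sum_j\theta_j\kappa_{O_j}=0$ a.e. This gives (6) with all $v_j=0$, so all $\theta_j$ vanish. ∎

### C. Proof of Theorem 3

**Step 1.** For any $p\in\mathbb R^n$, define the polytope

$$
T_i(p)=\arg\min_{y\in Y_i}\{h_{P_i}(y)-p^\top y\}.
$$

If $T_i(p)$ has an interior point, then $\nabla h_{P_i}=p$ there, so $p\in V_i$. Conversely, if $p\in V_i$, then (3) gives

$$
T_i(p)=\{y\in Y_i\mid(r-p)^\top y\le0\ \ \forall r\in V_i\}, \tag{7}
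$$

and this set has nonempty interior. Each of its outer facet normals is a facet normal of $Y_i$ or a positive multiple of some $r-p$ with $r\in V_i$.

Call $p,r\in V_i$ *neighbors* if $T_i(p)\cap T_i(r)$ has dimension $n-1$. In that case $T_i(p)$ has a facet with outer normal $r-p$. The sets (7) subdivide the convex set $Y_i$, and a generic segment between two of them avoids all faces of dimension at most $n-2$. Hence the neighbor graph on $V_i$ is connected.

**Step 2.** Let $\phi(y)\ge0$ denote $h_{P_i}(y)-p^\top y$ minus its minimum over $Y_i$. By (2), the point $y_\mu=y_i(z+\mu p,\mu)$ minimizes $\frac12\|y-z-v_i\|^2+\mu\phi(y)$ over $Y_i$. Comparison with $\bar y=\Pi_{T_i(p)}(z+v_i)$ gives

$$
\tfrac12\|y_\mu-z-v_i\|^2+\mu\phi(y_\mu)\le\tfrac12\|\bar y-z-v_i\|^2 .
$$

As $\mu\to\infty$, every limit point of $y_\mu$ lies in $T_i(p)$ and is at least as close to $z+v_i$ as $\bar y$ is. Thus $y_\mu\to\bar y$. Since $S=S'$, we obtain

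$$
\sum_iw_i\Pi_{T_i(p)}(z+v_i)=\sum_jw'_j\Pi_{T'_j(p)}(z+v'_j)\qquad\forall z .
$$

Write $K_i=T_i(p)-v_i$ and $K'_j=T'_j(p)-v'_j$. Take the divergence, then the jump across a hyperplane $H$, and then apply $\tau_H$. If $\dim K<n$, then $\kappa_K$ is ruled and contributes nothing. Hence

$$
\sum_{i:\,p\in V_i}w_i\,\tau_H\partial_H\kappa_{K_i}=\sum_{j:\,p\in V'_j}w'_j\,\tau_H\partial_H\kappa_{K'_j}. \tag{8}
$$

**Step 3.** Let $K$ be an $n$-dimensional polytope, and suppose that the normal $e$ of $H$ is orthogonal to no facet normal of $K$. We claim that

$$
\tau_H\partial_H\kappa_K=\partial_H1_K. \tag{9}
$$

The sets $F+\mathcal N_F$ tile $\mathbb R^n$, so a.e.

$$
\kappa_K=(n-1)+1_K+\sum_{\dim F\le n-2}(\dim F-n+1)\,1_{F+\mathcal N_F}.
$$

In the last sum, $\mathcal N_F$ is a pointed cone of dimension at least two, and its extreme rays are facet normals of $K$. Every facet of the product $F+\mathcal N_F$ therefore contains a translate of such a ray, and cannot lie in $H$. Thus $\partial_H\kappa_K=\partial_H1_K$, and Lemma 3(1) gives (9).

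**Step 4.** Let $p\in V_i$. Since $|V_i|\ge2$, it has a neighbor $r$. Put $e=r-p$, and let $H$ be the hyperplane containing the facet of $K_i$ with outer normal $e$. By Assumption 2, the left side of (8) has a single term, and (9) applies to it. It equals $w_i\partial_H1_{K_i}\ne0$. The right side is therefore not an empty sum, so $p\in V'$. This proves part 1.

Now let $\mathcal G'$ also satisfy Assumption 2. Part 1 in both directions gives $V=V'$. In particular $e\in V'-V'$, so $e$ is subject to the general position conditions of $\mathcal G'$ as well. Let $j$ be the unique index with $p\in V'_j$. By (7), identity (9) applies to $K'_j$, and (8) becomes

$$
w_i\,\partial_H1_{K_i}=w'_j\,\partial_H1_{K'_j}.
$$

The weights are positive. Hence $w_i=w'_j$, and $K_i$ and $K'_j$ have the same facet in $H$, with the same outer normal $e$.

The vector $e$ is not parallel to a facet normal of $Y'_j$. By (7), it is a positive multiple of $r'-p$ for some $r'\in V'_j$. No three points of $V$ are collinear, so $r'=r$. Thus every neighbor of $p$ in $V_i$ lies in $V'_j$. Connectedness gives $V_i\subseteq V'_j$, and symmetry gives $V_i=V'_j$.

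The two populations therefore partition $V$ in the same way. It follows that $N=N'$, and then $w_i=w'_j$ gives $a_i=a'_j$.

If $\mathcal X_i=\mathcal X'_j$, then $T_i(p)=T'_j(p)$ by (7). The facet with outer normal $e$ is a compact set whose translates by $-v_i$ and $-v'_j$ coincide. Hence $v_i=v'_j$ and $\tilde x_i=\tilde x'_j$. Finally, if $0$ is interior to both local sets, then $P_i=\operatorname{conv}V_i=\operatorname{conv}V'_j=P'_j$. ∎
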